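# A Threshold at Three Coupled Variables in Multi-Agent Convex Optimization and Applications to Grid Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of communication rounds needed to solve a convex multi-agent problem grows with the number $N$ of agents, when each agent enters the coupling through $k$ variables and sends short messages. The answer changes abruptly between $k=2$ and $k=3$. For $k\le2$, an explicit bidding method reaches accuracy $\varepsilon$ in $\mathcal O(\log(N/\varepsilon))$ rounds, for arbitrary nonsmooth costs and arbitrary convex coupling. For every $k\ge3$, every protocol needs $N^{\frac{k-2}{3k-2}-o(1)}$ rounds, even with randomization and unlimited computation. We also show that $\widetilde{\mathcal O}(N^{\frac{k-2}{2k-2}})$ rounds suffice, so the $\sqrt N$ rounds of interior-point decomposition are not optimal for any fixed $k$. We apply the results to the coordination of distributed energy resources, joint transmission and distribution dispatch, and tie-line scheduling.

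## 1. Introduction

In a multi-agent optimization problem, each participant knows its own costs and capabilities, and affects the others through a few physical quantities. We consider problems of the form

$$
\mathcal P:\qquad \underset{x=(x_1,\dots,x_N)}{\text{minimize}}\quad f_0(x)+\sum_{j=1}^N f_j(x_j),\qquad x_j\in\mathbb R^k .
$$

All functions are convex and may equal $+\infty$. Only agent $j$ knows $f_j(x_j)$, the least cost at which its internal decisions can produce $x_j$. These internal decisions may have any dimension. The function $f_0$ encodes the coupling constraints and any shared cost, and is known to an operator. We call $k$ the *interface dimension*.

Dual subgradient methods solve such problems by iterating on prices. Building on [2, 3], Liu, Bose, Nguyen, Guo, Doan and Beck [1] prove an $\mathcal O(1/\sqrt T)$ guarantee for a distributed method with averaging, with constants polynomial in $N$. They observe that the method slows down when a distribution feeder is split among more agents. They attribute this behavior to first-order methods in general, and recommend trading decentralization against speed. We ask whether the slowdown belongs to the method or to the problem.

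Known results leave a wide gap. Interior-point decomposition takes $\widetilde{\mathcal O}(\sqrt N)$ rounds for fixed $k$ [4, 5]. To our knowledge, this is the best high-accuracy bound under general coupling for every $k\ge2$. Dong, Jiang, Lee, Padmanabhan and Ye [6] need only $\widetilde{\mathcal O}(1)$ subgradients per agent on average, but request them sequentially. For scalar agents, piecewise-linear refinement [7] is fast when the constraint matrix has small subdeterminants. On the other side, the many-round lower bounds in [8, 9] restrict the form of the algorithm and use high-dimensional local functions. The bound in [10] concerns planar linear programs, and is at most logarithmic in the input size. None of these results decides whether polylogarithmically many rounds suffice for fixed $k$.

We settle this question for every $k$. With messages of polylogarithmic length, our bounds are as follows.

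| Interface dimension | Rounds that suffice | Rounds that are necessary |
|---|---|---|
| $k\le2$ | $\mathcal O(\log(N/\varepsilon))$ | – |
| $k=3$ | $\widetilde{\mathcal O}(N^{1/4})$ | $N^{1/7-o(1)}$ |
| any fixed $k\ge3$ | $\widetilde{\mathcal O}\big(N^{\frac{k-2}{2k-2}}\big)$ | $N^{\frac{k-2}{3k-2}-o(1)}$ |

Section 2 states the results, and Sections 3–5 prove them. Section 6 returns to the three grid problems of [1], which lie on both sides of the threshold.

- *Coordination of distributed energy resources (DERs)* couples each resource through real and reactive power. Logarithmically many rounds suffice, with no grouping of resources.
- *Transmission and distribution (T&D) coordination* adds the substation voltage as a third variable. Here $\widetilde{\mathcal O}(N^{1/4})$ rounds suffice.
- *Tie-line scheduling* with linear power flows can encode our hard instances.

## 2. The bidding method and the round complexity of $\mathcal P$

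Let $N\ge2$, $0<\varepsilon\le1/2$ and $\ell:=\log(N/\varepsilon)$. Implicit constants may depend on $k$. The notation $\widetilde{\mathcal O}$ hides powers of $\ell$, and "poly" means $(N/\varepsilon)^{\mathcal O(1)}$.

Each $f_j$ is closed and convex, with values in $[0,1]$ on a compact domain $\mathbb X_j\subseteq[-1,1]^k$. Likewise, $f_0$ is closed and convex, with values in $[0,N]$ on a compact domain $\mathbb X_0\subseteq[-1,1]^{kN}$. We assume that $\mathcal P$ is feasible, with optimal value $\mathcal P^\star$. No constraint qualification is needed.

In one *round*, the operator sends arbitrary information to the agents, and each agent replies with at most $B$ bits. Computation is unrestricted. At the end, the operator announces $x\in\mathbb X_0$ and each agent picks $\hat x_j\in\mathbb X_j$. The result is an *$\varepsilon$-solution* if

$$
f_0(x)+\sum_jf_j(\hat x_j)\le\mathcal P^\star+\varepsilon,\qquad \sum_j\|x_j-\hat x_j\|^2\le\varepsilon^2 .
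$$

Both upper bounds work with a regularized problem. Put $\mu=\varepsilon/(2kN)$, $\lambda=6N/\varepsilon^2$, and

$$
h_0(x)=f_0(x)+\tfrac\mu2\|x\|^2,\qquad h_j(x_j)=\min_{u}\Big\{f_j(u)+\tfrac\lambda2\|x_j-u\|^2\Big\}+\tfrac\mu2\|x_j\|^2 .\tag{1}
$$

For $j\ge1$, both $h_j$ and its conjugate $h_j^*$ are $\kappa$-smooth and $1/\kappa$-strongly convex, where $\kappa=\lambda+\mu+1/\mu=\text{poly}$. Define

$$
H(x)=h_0(x)+\sum_jh_j(x_j),\qquad H^\circ(y)=h_0^*(-y)+\sum_jh_j^*(y_j).
$$

By Fenchel duality, both minima are attained and $\min H+\min H^\circ=0$.

It suffices to find $x$ with

$$
H(x)\le\min H+\varepsilon/2. \tag{2}
$$

Indeed, $\min H\le\mathcal P^\star+\varepsilon/2$. If $\hat x_j$ is the minimizer in (1), then (2) gives

$$
f_0(x)+\sum_jf_j(\hat x_j)+\frac\lambda2\sum_j\|x_j-\hat x_j\|^2\le\mathcal P^\star+\varepsilon\le3N,
$$

which implies both requirements.

A *bid table* for a convex function $\varphi$ is a finite list of pairs $(v_i,t_i)$ with $t_i\ge\varphi(v_i)$. It defines the piecewise-linear function

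$$
\widehat\varphi(u)=\min\Big\{\sum_i\theta_it_i:\ \sum_i\theta_iv_i=u,\ \sum_i\theta_i=1,\ \theta\ge0\Big\}\ \ge\ \varphi(u).
$$

In our method, every agent submits one table in quantities and one in prices.

> **Algorithm 1: Primal-dual bidding to solve $\mathcal P$ with $k=2$.**
>
> Choose $x\in\mathbb X_0$, $y=0$ and $\Gamma=4N(1+\lambda)$. While $\Gamma>\varepsilon/2$:
>
> 1. The operator sends $(x_j,y_j)$ to agent $j$.
> 2. Agent $j$ returns the tables of Section 3, step (b), for
> $$\varphi_j(u)=h_j(x_j+u)+h_j^*(y_j)-\langle x_j+u,y_j\rangle,$$
> $$\psi_j(w)=h_j(x_j)+h_j^*(y_j+w)-\langle x_j,y_j+w\rangle .$$
> 3. The operator computes
> $$u\in\arg\min_u\ h_0(x+u)+\langle y,u\rangle+\textstyle\sum_j\widehat\varphi_j(u_j),$$
> $$w\in\arg\min_w\ h_0^*(-y-w)+\langle x,w\rangle+\textstyle\sum_j\widehat\psi_j(w_j).$$
> 4. Set $x\gets x+u$, $y\gets y+w$ and $\Gamma\gets2\Gamma/3$.

**Theorem 1.** *For $k=2$, Algorithm 1 finds an $\varepsilon$-solution in $\mathcal O(\ell)$ rounds with $B=\mathcal O(\ell^3)$.*

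The case $k=1$ follows by adding a dummy coordinate. The algorithm combines Dantzig–Wolfe inner approximation [11] with iterative refinement in the spirit of [7, 12]. The new ingredient is that, in the plane, very short tables reduce the duality gap by a constant factor under any coupling.

If $f_0$ is common knowledge, no operator is needed. The agents can flood their tables over any connected graph and each perform step 3. A round then takes as many exchanges as the diameter of the graph, each of $\widetilde{\mathcal O}(N)$ bits. Up to logarithms, this is the size of the multiplier vectors exchanged in [1] when the number of coupling constraints is proportional to $N$.

**Theorem 2.** *For every fixed $k\ge3$, there is a randomized protocol with $B=\mathcal O(\ell^2)$ that finds an $\varepsilon$-solution with probability at least $2/3$ in $\mathcal O\big(N^{\frac{k-2}{2k-2}}\ell^6\big)$ rounds.*

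This protocol comes from a minimax argument. We do not claim that it is computationally efficient.

**Theorem 3.** *Fix $k\ge3$ and $0<\alpha<\frac{k-2}{3k-2}$. There is $\gamma>0$ such that, for all large $N$, no randomized protocol with at most $N^\alpha$ rounds and $B\le N^\gamma$ finds an $N^{-1/2}$-solution of every instance with probability $2/3$. This holds even if all costs vanish on their domains, each $\mathbb X_j$ is a polytope with at most $N$ vertices, and $\mathbb X_0$ is a fixed, publicly known projection of a polytope defined by $N^{\mathcal O(1)}$ inequalities.*

Theorem 3 places no restriction on what the messages mean. It also covers peer-to-peer methods in which an agent transmits at most $B$ bits per round, since the operator can relay them.

## 3. Proof of Theorem 1

We proceed in three steps:

- (a) We approximate any planar convex set, up to a dilation about an arbitrary origin, by a polygon with logarithmically many vertices.
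- (b) We apply this to level sets and obtain the bid tables.
- (c) We show that the tables contract the duality gap.

Throughout this section, $\delta=1/50$ and $\mathbb D$ is the unit disk.

• *Step (a). Approximating a planar set.* Let $C\subseteq R\mathbb D$ be nonempty, compact and convex, and let $0<\rho\le R$. We claim that some polygon $Q$ with $\mathcal O(\log(2R/\rho))$ vertices satisfies

$$
C\subseteq Q\subseteq\{tw:\ w\in C,\ |t-1|\le\delta\}+\rho\mathbb D .\tag{3}
$$

Let $\sigma$ be the support function of $C$. The set on the right is convex, with support function $\sigma(\theta)+\delta|\sigma(\theta)|+\rho\|\theta\|$.

On each side of the square $\|\theta\|_\infty=1$, $\sigma$ is a convex function of one variable with $|\sigma|\le2R$. Mark the endpoints and a minimizer. On each of the two monotone branches, also mark one point at each attained level in $\{0\}\cup\{\pm\rho(1+\delta)^i:i\ge0\}$. There are $\mathcal O(\log(2R/\rho))$ marks. Set

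$$
Q=\{u:\langle\theta,u\rangle\le\sigma(\theta)\text{ for all marked }\theta\}.
$$

Between consecutive marks $\theta',\theta''$, the function $\sigma$ stays between two consecutive levels. At such a $\theta$, the support function of $Q$ is therefore at most

$$
\max\{\sigma(\theta'),\sigma(\theta'')\}\le\sigma(\theta)+\delta|\sigma(\theta)|+\rho .
$$

This proves (3).

• *Step (b). Constructing a table.* Let $\varphi:\mathbb R^2\to\mathbb R$ be $\kappa$-smooth and $1/\kappa$-strongly convex, with $\min\varphi=0$ and $\varphi(0)\le\Gamma$. Put $\tau=\Gamma/(100N)$. We construct a table of $\mathcal O(\ell^3)$ bits such that

$$
\widehat\varphi(u/2)\le0.525\,\big(\varphi(0)+\varphi(u)\big)+3\tau\qquad\text{whenever }\varphi(u)\le\Gamma .\tag{4}
$$

Take the levels $r=\tau(1+\delta)^i$, $i\ge0$, up to the first that is at least $\Gamma$. By strong convexity, $C_r=\{\varphi\le r\}$ lies in $R\mathbb D$, where $R=4\sqrt{\kappa\Gamma}$. Apply (3) to each $C_r/2$ with $\rho=\tau/(10\sqrt{\kappa\Gamma})$. Replace each vertex by the four corners of a cell of the grid $\rho\mathbb Z^2$ that contains it. The table lists these corners, with their $\varphi$-values rounded up to multiples of $\tau$.

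A corner from level $r$ lies within $3\rho$ of a point $tw$ with $w\in C_r$ and $|t-\frac12|\le0.01$. By convexity,

$$
\varphi(tw)\le0.51\,(r+\varphi(0))\le2\Gamma .
$$

Smoothness then gives $\|\nabla\varphi(tw)\|\le2\sqrt{\kappa\Gamma}$. Moving to the corner raises $\varphi$ by at most $6\rho\sqrt{\kappa\Gamma}+\frac92\kappa\rho^2\le\tau$. Hence every value listed for level $r$ is at most $0.51(r+\varphi(0))+2\tau$.

Given $u$, take the least level $r\ge\varphi(u)$. Then $r\le1.02\varphi(u)+\tau$, and $u/2$ is a convex combination of corners from that level. This gives (4). Since $R/\rho=4000\kappa N$, the table has $\mathcal O(\ell^2)$ entries of $\mathcal O(\ell)$ bits each.

• *Step (c). Contracting the gap.* Let $p=H(x)-\min H$ and $d=H^\circ(y)-\min H^\circ$. We show that $p+d\le\Gamma$ at every iteration. This holds initially, because $H(x)\le4N(1+\lambda)$ and $H^\circ(0)\le0$.

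Define $\varphi_0(u)=h_0(x+u)+h_0^*(-y)+\langle x+u,y\rangle$. By the Fenchel–Young inequality, $\varphi_0,\dots,\varphi_N$ are nonnegative, and $\min\varphi_j=0$ for $j\ge1$. Moreover,

$$
\varphi_0(u)+\sum_{j\ge1}\varphi_j(u_j)=H(x+u)+H^\circ(y).
$$

This sum equals $p+d$ at $u=0$. It equals $d$ at $u^\star=x^\star-x$, where $x^\star$ minimizes $H$. Every summand is therefore at most $\Gamma$ at both points, so (4) applies to each $u_j^\star$.

The operator minimizes $\varphi_0+\sum_j\widehat\varphi_j$, which majorizes the sum above. Comparing its choice with $u^\star/2$, and using convexity for $\varphi_0$, the new primal error $p^+$ satisfies

$$
p^++d\le0.525\,(p+2d)+3N\tau .
$$

That is, $p^+\le0.525p+0.05d+0.03\Gamma$. The same argument with $\psi_0(w)=h_0(x)+h_0^*(-y-w)+\langle x,y+w\rangle$ gives $d^+\le0.525d+0.05p+0.03\Gamma$. Thus $p^++d^+\le0.635\,\Gamma\le2\Gamma/3$, and (2) holds after $\mathcal O(\ell)$ rounds. ∎

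## 4. Proof of Theorem 2

Fix $f_0$, and put

$$
\eta=N^{-1/(k-1)},\qquad R=N^{\frac{k-2}{2k-2}}=\sqrt{\eta N}=\eta^{-(k-2)/2},\qquad r=k+2,\qquad K=k+12 .
$$

### 4.1 Reduction to a finite game

A *quote* is a point $\omega=(x,y,c,c_*)$ of a finite grid $\Omega\subset\mathbb R^{2k+2}$. It is *valid* for agent $j$ if $c\ge h_j(x)$ and $c_*\ge h_j^*(y)$. Let $I_j$ be the set of valid quotes, and define

$$
S(\omega,\omega')=c+c_*'-\langle x,y'\rangle .
$$

The Fenchel–Young inequality gives

$$
S\ge0\quad\text{on }I_j\times I_j. \tag{5}
$$

Each instance has a unique minimizer $x$ of $H$, and $y_j=\nabla h_j(x_j)$ satisfies $-y\in\partial h_0(x)$. For two instances, strong convexity of $h_0$ gives $\langle x-x',y-y'\rangle\le-\mu\|x-x'\|^2$. The exact quadruples $\omega_j=(x_j,y_j,h_j(x_j),h_j^*(y_j))$ satisfy

$$
S(\omega_j,\omega_j)=0,\qquad S(\omega_j,\omega_j')+S(\omega_j',\omega_j)=\langle x_j-x_j',y_j-y_j'\rangle .
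$$

These quadruples are bounded by poly, and $h_j,h_j^*$ are poly-Lipschitz near them. Hence, for any $\zeta=1/\text{poly}$, there is a grid with $\log|\Omega|=\mathcal O(\ell)$ on which they can be rounded to valid quotes with the following property. For any two instances, with rounded solutions $a,b\in\Omega^N$ and exact minimizers $x,x'$,

$$
0\le S(a_j,a_j)\le\zeta,\qquad \sum_j\big[S(a_j,b_j)+S(b_j,a_j)\big]\le\zeta-\mu\|x-x'\|^2. \tag{6}
$$

Call $(I_1,\dots,I_N,a)$ the *type* of an instance. There are finitely many types. In the finite game, agent $j$ knows $I_j$, and the operator must name a type whose rounded solution $b$ satisfies

$$
\sum_j\big(|S(a_j,b_j)|+|S(b_j,a_j)|\big)\le20V_\star . \tag{7}
$$

The operator then announces the exact minimizer $x'$ of an instance of that type. Since $h_0$ has the poly-bounded subgradient $-y'$ at $x'$, the true objective satisfies $H(x')\le H(x)+\text{poly}\cdot\|x-x'\|$. So (6) and (7) imply (2) for a small enough $V_\star=1/\text{poly}$. We take $\zeta=V_\star/(400KN)$.

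By Yao's minimax principle [13], it suffices to give, for each distribution on types, a deterministic protocol that achieves (7) with probability $2/3$. For a measure $P$ on types, define

$$
V_j(P)=\iint|S(a_j,b_j)|\,dP(a)\,dP(b),\qquad V(P)=\sum_jV_j(P).
$$

Initially $V(P)\le\text{poly}$. Once the posterior satisfies $V(P)\le V_\star$, Markov's inequality gives a $b$ that achieves (7) with probability $9/10$. It remains to halve $V(P)$, a total of $\mathcal O(\ell)$ times.

### 4.2 Two geometric facts

**Lemma 1.** *For every measure $P$ on $\Omega$, there is $F\ge0$ with $\int F\,dP\le r$ such that*

$$
|S(\omega,\omega')|\le F(\omega)\int|S(\cdot,\omega')|\,dP\qquad\text{for all }\omega\in\operatorname{supp}P,\ \omega'\in\Omega .
$$

*The same holds with the arguments of $S$ exchanged.*

*Proof.* The functions $S(\cdot,\omega')$ span a subspace of $L^1(P)$ of dimension at most $r$. Choose a basis $g_i$ of unit vectors whose determinant has the largest absolute value. By Cramer's rule, every $g$ in the subspace has coefficients of size at most $\|g\|_1$. Take $F=\sum_i|g_i|$. ∎

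**Lemma 2.** *Let $X$ be a finite subset of the unit ball of a seminorm on $\mathbb R^k$. Some $X'\subseteq X$ with $|X'|=\mathcal O(R\ell)$ has the property that every point of $X$ is within distance $\eta$ of $2\operatorname{conv}(\{0\}\cup X')$.*

*Proof.* We use the theorem of Bronshtein and Ivanov [14]: every compact convex subset of $[-1,1]^d$ is within Hausdorff distance $\eta$ of a polytope with $\mathcal O_d(\eta^{-(d-1)/2})$ vertices. By projecting these vertices onto the set and applying Carathéodory's theorem, the convex hull of a finite set can be so approximated using points of that set.

Factor out the kernel and change coordinates. At the cost of a constant factor in $\eta$, we may then assume that the seminorm is the maximum norm. Ignore points of norm at most $\eta$. Split the rest into $\mathcal O(\ell)$ classes by their dyadic norm and by the index and sign of a largest coordinate.

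Up to symmetry, the points of one class are $t(1,z)$, where $z\in[-1,1]^{k-1}$ and the values of $t$ differ by a factor of at most two. Apply the theorem to the $z$'s, with $d=k-1$, to select $\mathcal O(R)$ points $t_i(1,z_i)$. If $\sum_i\theta_iz_i$ approximates $z$, then $\sum_i(\theta_it/t_i)\,t_i(1,z_i)$ approximates $t(1,z)$, and its coefficients sum to at most two. ∎

### 4.3 Halving $V(P)$

Let $P$ be the posterior, given the transcript and no earlier failure. Suppose that $V(P)\le V$, where $V\ge V_\star$. We use the scales $v=V,V/2,V/4,\dots$, ending at the first scale $v_{\min}\le V/(200KN)$. There are $\mathcal O(\ell)$ scales, and each is at least $\zeta$. A phase has four steps:

- (a) We identify likely quotes, called *light*.
- (b) Each agent describes its valid light quotes, which rules out very negative values of $S$ between them.
- (c) The remaining quotes carry little entropy, and we use it up by elimination.
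- (d) We discard a rare set of types and apply (6).

• *Step (a). Defining light quotes.* Fix $j$ and $v$, and write $V_j=V_j(P)$. Choose $o$ in the support of $a_j$ with $\mathbb E\big[|S(a_j,o)|+|S(o,a_j)|\big]\le2V_j$. Let $F$ come from Lemma 1 for the law of $a_j$, and put $p=\sqrt{\eta V_j/v}$. A quote $\omega$ in the support is *light* if

$$
|S(\omega,o)|+|S(o,\omega)|\le v,\qquad F(\omega)\le r/p,\qquad \mathbb E|S(a_j,\omega)|\le V_j/p .
$$

Otherwise it is *heavy*. If $V_j=0$, the whole support is light. These designations stay fixed during the phase. By the Markov and Cauchy–Schwarz inequalities,

$$
\sum_jP(a_j\text{ is heavy at scale }v)\le\frac{2V}v+2\sqrt{\frac{\eta NV}v}\le\frac{4RV}v. \tag{8}
$$

For light $\omega,\omega'$, Lemma 1 gives $|S(\omega,\omega')|\le rv/\eta$. The identity

$$
\langle x-x^o,y'-y^o\rangle=S(\omega,o)+S(o,\omega')-S(o,o)-S(\omega,\omega') \tag{9}
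$$

then bounds the absolute value of its left side by $\Theta:=(r+3)v/\eta$.

• *Step (b). Describing the valid light quotes.* Consider the seminorm

$$
u\mapsto\max_{\omega'\text{ light}}|\langle u,y'-y^o\rangle|/\Theta .
$$

Agent $j$ applies Lemma 2 to the vectors $x-x^o$ of its valid light quotes, and transmits the selected quotes. It sends one quote per scale per round, so this takes $\mathcal O(R\ell)$ rounds.

Let $a,b$ come from any two types consistent with these messages, and suppose that $a_j,b_j$ are light. Every transmitted quote $\omega$ is valid in the type of $b$. By (5) and (9), it satisfies $\langle x-x^o,y^{b_j}-y^o\rangle\le2v$. Lemma 2, applied in the type of $a$, now yields

$$
\langle x^{a_j}-x^o,y^{b_j}-y^o\rangle\le4v+\eta\Theta=(r+7)v .
$$

Using (9) once more,

$$
S(a_j,b_j)\ge-Kv\qquad\text{whenever }a_j,b_j\text{ are both light at scale }v. \tag{10}
$$

• *Step (c). Eliminating heavy quotes.* Say that two quotes *conflict* at scale $v$ if $S<-Kv$ for one of their two orderings. Let the label $Z_{j,v}$ equal $a_j$ when $a_j$ is heavy, and a fixed symbol otherwise. Its entropy under $P$ is $\mathcal O(\ell)\,(P(a_j\text{ heavy})+1/N)$. By (8),

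$$
\sum_v\frac vV\sum_j\operatorname{Ent}(Z_{j,v})=\mathcal O(R\ell^2). \tag{11}
$$

Now repeat the following round, which is modeled on the elimination by degree in Yannakakis's protocol [15]. Let $Q$ be the current posterior, and put

$$
\deg_{j,v}(\omega)=Q(a_j\text{ is heavy and conflicts with }\omega\text{ at scale }v).
$$

For each $v$, agent $j$ sends a quote $\hat\omega\in I_j$ of largest degree. Let $Q^+$ be the resulting posterior. Let $\Delta_{j,v}$ be the Kullback–Leibler divergence of the law of $Z_{j,v}$ under $Q^+$ from its law under $Q$.

By (5), $Q^+$ excludes all heavy labels that conflict with $\hat\omega$. Hence

$$
\Delta_{j,v}\ge-\log\big(1-\deg_{j,v}(\hat\omega)\big)\ge\deg_{j,v}(\hat\omega).
$$

Every value $\omega$ of $a_j$ that remains possible has degree at most that of $\hat\omega$. Also, for any set $A$ of labels, the variational formula for the divergence gives

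$$
Q^+(A)\le\Delta_{j,v}+\log\big(1+(e-1)Q(A)\big)\le\Delta_{j,v}+2Q(A).
$$

Thus, for every $\omega$ in the support of $a_j$ under $Q^+$,

$$
Q^+(a_j\text{ is heavy and conflicts with }\omega\text{ at scale }v)\le3\Delta_{j,v}. \tag{12}
$$

Stop at the first round in which

$$
\sum_v\frac vV\sum_j\Delta_{j,v}\le\xi:=c_0/\ell^2, \tag{13}
$$

where $c_0>0$ is a small constant. By the chain rule, the expected sum of $\Delta_{j,v}$ over all rounds is at most $\operatorname{Ent}(Z_{j,v})$. So (11) and Markov's inequality show that we stop within $\mathcal O(R\ell^5)$ rounds, except with probability $c_0/\ell$. In that exceptional case we declare failure.

• *Step (d). Bounding the new value of $V$.* Write $S_-=\max\{-S,0\}$. By (10) and (12), two independent draws from $Q^+$ have $S(a_j,b_j)<-Kv$ with probability at most $6\Delta_{j,v}$. Summing over scales and using (13),

$$
\sum_j\iint S_-\,\mathbf 1\{S_-\le KV\}\,dQ^+dQ^+\le NKv_{\min}+12K\xi V\le\frac V{100}. \tag{14}
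$$

To handle larger negative values, we discard types. Let $Q'$ be the unnormalized restriction of $Q^+$ to the types not yet discarded. In the rest of this step, "heavy" refers to scale $V$. Put

$$
n_j=\iint S_-(a_j,b_j)\,\mathbf 1\{S_->KV,\ b_j\text{ heavy}\}\,dQ'(a)\,dQ'(b),
$$

and define $n_j'$ in the same way with $a_j$ heavy.

Suppose that $n_j>V_j(Q')/16+V/(100N)$. Call a heavy quote $\omega'$ *bad* if

$$
\int S_-(a_j,\omega')\,\mathbf 1\{S_->KV\}\,dQ'(a)>\frac1{32}\int|S(a_j,\omega')|\,dQ'(a).
$$

Discard all types whose $j$-th quote is bad. The other quotes contribute at most $V_j(Q')/32$ to $n_j$, so $n_j$ at least halves.

To bound the discarded mass, take $F$ from Lemma 1 for the $j$-th marginal of $Q'$. Every bad $\omega'$ satisfies

$$
\int F(a_j)\,\mathbf 1\{S(a_j,\omega')<-KV\}\,dQ'(a)>\frac1{32}.
$$

Integrating over bad $\omega'$ and using (12) shows that the discarded mass is at most $96r\Delta_{j,V}$.

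Treat $n_j'$ symmetrically, and repeat while any of these quantities exceeds its threshold. None of them ever increases. Each starts below poly and has a threshold above $1/\text{poly}$, so each triggers $\mathcal O(\ell)$ removals. By (13), the total discarded mass is $\mathcal O(\ell\xi)=\mathcal O(c_0/\ell)$. We count it as a failure if the true type is discarded.

At the end, (10) and (14) give $\sum_j\iint S_-\,dQ'dQ'\le V(Q')/8+3V/100$. By (6), $\sum_j\iint S\,dQ'dQ'\le\zeta\le V/100$. Since $|S|=S+2S_-$,

$$
V(Q')\le\frac{V(Q')}4+\frac{7V}{100},\qquad\text{so}\qquad V(Q')\le\frac V{10}.
$$

The mass of $Q'$ is at least $1/2$. Its normalization is therefore a posterior with $V(\cdot)\le V/2$, which completes the phase.

There are $\mathcal O(\ell)$ phases. For small $c_0$, their failure probabilities sum to at most $1/5$, so (7) holds with probability at least $7/10$. The protocol uses $\mathcal O(R\ell^6)$ rounds, and every message consists of $\mathcal O(\ell)$ quotes. ∎

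## 5. Proof of Theorem 3

We embed pointer chasing [16] into $\mathcal P$. The obstacle is that a convex program allows mixtures of pointers. A small weight on a wrong pointer could grow exponentially along the chain, and then an approximate solution would reveal nothing. We prevent this growth by spreading every pointer across many agents.

- (a) We prove a round lower bound for a variant of pointer chasing.
- (b) We construct a code whose linear relaxation has large distance.
- (c) We store the encoded pointers in the agents' polytopes.
- (d) We show that every approximate solution reveals the chain.

The assumption on $\alpha$ lets us choose $\gamma>0$ so small that $\nu:=(1-\alpha)/2-\gamma$ satisfies

$$
\alpha+4\gamma<\nu,\qquad \alpha+\frac{2(\alpha+4\gamma)}{k-2}<(1-\gamma)\nu. \tag{15}
$$

Set $T=\lceil N^\alpha\rceil$, $g=\lceil1/\gamma\rceil$, $L=gT+1$ and $m=\lceil N^{\alpha+4\gamma}\rceil$. Constants in this section may depend on $\alpha$ and $\gamma$.

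• *Step (a). Chasing pointers.* Let $M$ be a power of two. An *address* is a string of $\log_2M$ bits. A *state* is a list of $g$ addresses, and $\Sigma$ is the set of states. Write $a(s)$ for the first address of $s$. Write $\operatorname{sh}(s)$ for the state obtained by deleting that address and appending zero.

Player $t=1,\dots,L$ holds an independent, uniformly random table $\pi_t$ that maps addresses to states. The chain is

$$
s_1=0,\qquad s_{t+1}=\operatorname{sh}(s_t)\oplus\pi_t(a(s_t)).
$$

Suppose that all players simultaneously broadcast $C$ bits in each of $T$ rounds. We claim that an observer can guess $(s_1,\dots,s_{L+1})$ with probability at most

$$
LT2^{-C}+2T(2CT/M)^g+2/M. \tag{16}
$$

We use a density-restoring partition [17], a tool applied to pointer chasing in [18]. Fix the random coins. We let the players announce extra information so as to maintain sets $\mathcal A_t$ of tables and sets $J_t$ of addresses with three properties:

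1. Given all announcements, the $\pi_t$ are independent and uniform on the $\mathcal A_t$.
2. All tables in $\mathcal A_t$ agree on $J_t$.
3. At an address outside $J_t$, no value has frequency above $2/|\Sigma|$ in $\mathcal A_t$.

Consider the potential

$$
\Phi(\mathcal A,J)=(M-|J|)\log_2|\Sigma|-\log_2|\mathcal A|+|J| .
$$

It starts at zero, and property 2 gives $\Phi\ge|J|$.

In a round, the message of player $t$ divides $\mathcal A_t$ into at most $2^C$ classes. Split each class into pieces as follows. Begin with the part $\mathcal R$ of the class not yet assigned to a piece, and with $J=J_t$. While property 3 fails, restrict to an offending value at an offending address, and add that address to $J$. Such a restriction does not increase $\Phi$. The resulting set is the next piece.

The player announces the piece containing its table, which restores all three properties. Pieces created when $|\mathcal R|<2^{-2C}|\mathcal A_t|$ have total probability at most $2^{-C}$. For every other piece, $\Phi$ grows by at most $2C$. Hence, except with probability $LT2^{-C}$, we always have $|J_t|\le2CT$.

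Call the first $t$ with $a(s_t)\notin J_t$ the *frontier*. The announcements determine both the frontier and its state $s_t$. Suppose that the frontier is $t\le L-g$ before a round. Condition on all tables other than $\pi_t$. This fixes the sets $J_{t+1},\dots,J_{t+g}$ that result from the round. The map

$$
\pi_t(a(s_t))\longmapsto\big(a(s_{t+1}),\dots,a(s_{t+g})\big)
$$

is then a bijection of $\Sigma$. Indeed, its $i$-th output is the exclusive-or of its $i$-th input with a function of the earlier outputs.

By property 3, if the new sets have size at most $2CT$, they contain all $g$ addresses with probability at most $2(2CT/M)^g$. Otherwise the frontier advances by at most $g$. Outside these exceptional events, the final frontier is some $t\le L$, and $s_{t+1}$ can be guessed with probability at most $2/|\Sigma|$. This proves (16).

• *Step (b). Constructing the code.* Fix a large constant $n_0$ with $n_0^\gamma\ge10$. By the Gilbert–Varshamov bound, there is a binary linear code of length $n_0$ whose dimension and distance are both at least $n_0/10$. Take its $i$-fold tensor power, with $i$ chosen so that the length $n=n_0^i$ is $\Theta(N^\nu)$. Its dimension is at least

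$$
D:=(n_0/10)^i\ge n^{1-\gamma}.
$$

As in linear programming decoding [19], let $\mathcal C\subseteq[0,1]^n$ consist of the arrays whose restriction to every axis-parallel line lies in the convex hull of the base code. This polytope has a description of polynomial size. For every codeword $c$ and every $w\in\mathcal C$,

$$
\|w-c\|_1\ge D\,\|w-c\|_\infty. \tag{17}
$$

To see this, write the restriction of $w$ to a line as a mixture of base codewords, with total weight $\theta$ on those that differ from $c$. Each deviation on the line is at most $\theta$, and the deviations sum to at least $\theta n_0/10$. Apply this along the first axis through a coordinate of largest deviation. Then apply it along the second axis through every point of that line, and so on. This gives (17).

• *Step (c). Constructing the instance.* Choose a prime $q\in[n,2n]$. By (15), $m\le q$ for large $N$. We use $L$ layers of $nq$ agents each. Since $Lnq=o(N)$, we fill up to $N$ with agents whose variables are fixed at zero.

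Identify the agents of a layer with $U\times\mathbb F_q$, where $U\subseteq\mathbb F_q$ has $n$ elements. A *block* is the graph over $U$ of an affine function whose slope belongs to a fixed set of $m$ slopes. There are $mq$ blocks, each with $n$ agents. Every agent lies in one block of each slope, and two distinct blocks share at most one agent.

Let $M$ be the largest power of two below $mqD/\log^2N$. A table entry has $b=g\log_2M=\mathcal O(\log N)$ bits. We can therefore assign to each address a block and $b$ information positions of the code, with no position of a block used twice. Store $\pi_t$ in these positions, fill the unused ones with zeros, and encode. Every block $E$ of layer $t$ now carries a codeword $c_E$, with one bit $c_E(j)$ for each agent $j\in E$. Write $E(s)$ for the block assigned to $a(s)$.

Choose $2m$ distinct points $z_{\sigma,0},z_{\sigma,1}$, indexed by slopes $\sigma$, from the grid $h\mathbb Z^{k-2}$ inside the unit ball, with $\|z_{\sigma,0}-z_{\sigma,1}\|=h$. This is possible with $h=\Theta(m^{-1/(k-2)})$. **This is where $k\ge3$ is used.** For a block $E$ of slope $\sigma$ and a bit $\beta$, put

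$$
p_{E,\beta}=\big(1,\ z_{\sigma,\beta},\ \|z_{\sigma,\beta}\|^2\big)\in\mathbb R^k .
$$

The private set of agent $j$ is

$$
\mathbb X_j=\operatorname{conv}\big(\{0\}\cup\{p_{E,c_E(j)}:E\ni j\}\big).
$$

The public set $\mathbb X_0$ consists of all $x$ for which there exist auxiliary variables as follows.

1. The numbers $\phi_t(s,s')\ge0$ form a unit flow from $s_1=0$ through $L+1$ copies of $\Sigma$. Write $\rho_t(s)$ for the flow through $s$ in copy $t$.
2. For $t\le L$, the vector $w_t(s)$ lies in $\rho_t(s)\,\mathcal C$ and is indexed by the agents of $E(s)$. At the $b$ positions assigned to $a(s)$, it equals $\sum_{s'}\phi_t(s,s')\,(s'\oplus\operatorname{sh}(s))$, with bit strings read as real vectors.
3. For each agent $j$ of layer $t$,

$$
x_j=\sum_{s:\,j\in E(s)}\Big[w_t(s)_j\,p_{E(s),1}+\big(\rho_t(s)-w_t(s)_j\big)\,p_{E(s),0}\Big].
$$

This description does not depend on the tables. It has size $N^{\mathcal O(1)}$, because $|\Sigma|=M^g$. The instance is feasible: send all the flow along the true chain, and take $w_t(s_t)=c_{E(s_t)}$.

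• *Step (d). Recovering the chain.* Let $x\in\mathbb X_0$ satisfy $\operatorname{dist}(x_j,\mathbb X_j)\le\varepsilon=N^{-1/2}$ for all $j$. Take any auxiliary variables for $x$, and let $e_t=1-\rho_t(s_t)$ be the flow off the true chain.

Fix $t$. Put $E=E(s_t)$ and $u=w_t(s_t)-\rho_t(s_t)c_E$. For $j\in E$, let $z^-$ be the grid point of $E$ for the wrong bit $1-c_E(j)$. There is a linear functional $\psi$ on $\mathbb R^k$, of norm at most $3$, with

$$
\psi(1,z,\|z\|^2)=\|z-z^-\|^2-h^2 .
$$

It is nonnegative on $\mathbb X_j$, so $\psi(x_j)\ge-3\varepsilon$. The contributions to $\psi(x_j)$ are as follows:

- The true state contributes $-h^2|u_j|$.
- Any other state with block $E$ contributes at most zero.
- A state $s$ with a different block through $j$ contributes at most $4\rho_t(s)$.

Sum over $j\in E$. Every other block meets $E$ at most once, so

$$
h^2\|u\|_1\le4e_t+3n\varepsilon .
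$$

Flow that leaves $s_t$ for a state other than $s_{t+1}$ disagrees with $c_E$ in at least one of the $b$ positions of $a(s_t)$. Its total is therefore at most $b\|u\|_\infty$. With $\vartheta=b/(Dh^2)$, inequality (17) gives

$$
e_{t+1}\le(1+4\vartheta)\,e_t+3\vartheta n\varepsilon,\qquad e_1=0 .
$$

By (15), $L\vartheta\to0$. Also $n\varepsilon\to0$. Thus $e_t<1/2$ for every $t$ when $N$ is large. The chain can then be read from $x$: choose any auxiliary variables, and take the state carrying more than half the flow in each layer.

Finally, consider a protocol as in Theorem 3. Player $t$ can simulate the agents of layer $t$ by broadcasting $C=\lceil2nqN^\gamma\rceil$ bits per round. The operator has no private data, so everyone can simulate it. For large $N$,

$$
2CT/M=\mathcal O\big(n^\gamma N^{-3\gamma}\log^2N\big)\le N^{-\gamma}.
$$

Since $g\gamma\ge1$, the bound (16) tends to zero. The protocol therefore succeeds with probability $o(1)$ on our random instance. ∎

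## 6. Grid Optimization Examples

We now apply the theorems to the three problems formulated in [1], with variables and costs rescaled as in Section 2.

**DER coordination.** The private data of a resource are a convex capability set and a convex cost for its injections $(p_j,q_j)$. Let $f_0$ be the indicator of the injections permitted by the second-order cone relaxation of the power flow equations, including line and voltage limits. Then $k=2$. Algorithm 1 takes $\mathcal O(\log(N/\varepsilon))$ rounds with every resource acting as its own agent, and the same holds for any other convex network model. Grouping resources is thus unnecessary for fast convergence, provided that some party knows the network model and can optimize over it.

**T&D coordination.** A feeder interacts with the transmission system through real power, reactive power and squared substation voltage. Hence $k=3$, whatever the size of the feeder, and Theorem 2 gives $\widetilde{\mathcal O}(N^{1/4})$ rounds for $N$ feeders. If the feeder-side voltage is held at a fixed set point, then $k=2$ and Theorem 1 applies. Theorem 3 shows that convexity alone cannot give a polylogarithmic bound once voltage is coupled. We do not claim that its polytope $\mathbb X_0$ arises from the semidefinite transmission model.

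**Tie-line scheduling.** Linear power flow networks with arbitrary susceptances and one-directional line limits can represent the hard instances. Give each variable $\chi_i$ its own bus, with wide injection limits. Let $\chi_i$ be the angle of this bus relative to a reference bus, which also has wide limits.

To impose $a^\top\chi\le c$, add two buses with zero injection, joined by a line of unit susceptance. Connect the first to bus $i$ with susceptance $\max\{a_i,0\}$, and the second with susceptance $\max\{-a_i,0\}$. Add lines to the reference bus so that both totals equal the same $s>0$. Subtracting the two balance equations shows that the joining line carries $a^\top\chi/(s+2)$. A limit on this flow enforces the inequality.

Place the inequalities for $\mathbb X_0$ in a central area, and those for $\mathbb X_j\subset\mathbb R^3$ in area $j$. Each outer area is then tied to only four central buses. By Theorem 3, finding boundary angles within $N^{-1/2}$ of feasibility for every area takes $N^{1/7-o(1)}$ rounds of short messages.

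## 7. Concluding Remarks

We have determined when the number of agents is an intrinsic obstacle to fast coordination. With short messages, polylogarithmically many rounds suffice for all instances of $\mathcal P$ if and only if each agent has at most two coupled variables. For every larger fixed dimension, the worst-case number of rounds is polynomial in $N$, and yet polynomially smaller than $\sqrt N$.

Three questions remain open. The first is the exact exponent for $k\ge3$; for $k=3$, our bounds place it between $1/7$ and $1/4$. The second is whether a computationally efficient method can match Theorem 2. The third is whether physical structure, such as radial coupling, restores a polylogarithmic bound when $k\ge3$.
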